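\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RS}{\mathrm{RS}}

\title{Internal representations of wide committee machines do not accumulate at the decision boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica-symmetric theory predicts that a tree committee machine at saturation stores more than half of its patterns with a majority of a single vote. Replica symmetry breaking has been expected to change this only slightly. For Gaussian inputs and couplings drawn uniformly from the set of solutions, it is proved that the expected fraction of such patterns is at most $C/\sqrt{\log\log K}$ for a large number $K$ of hidden units. The number of inputs tends to infinity first. The bound is uniform from a fixed small load up to saturation, defined as the load at which the Gardner entropy ceases to be finite. It follows that the replica-symmetric correlations of order $1$, $2$ and $K$ are wrong at leading order in $K$. The proof makes no assumption on the replica structure, and its main estimate holds for every monotone constraint on the hidden units.
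\end{abstract}

\vspace{0.5cm}

A multilayer network can produce one output from many different activity patterns of its hidden layer. The statistics of these internal representations show how the hidden units share the task of storing a set of examples, and they have long been used to analyse such networks \cite{GriGro,Priel,MoZe}. They are of most interest near saturation, where the network has no freedom to spare. One expects that many examples are then only just stored, so that reversing one hidden unit would reverse the output. Such examples are said to lie at the decision boundary.

Early treatments assumed either that all legal representations are equally likely \cite{GriGro,Priel} or that only those at the boundary occur \cite{Priel}. Engel \cite{Engel} obtained a rule from a replica-symmetric (RS) calculation: at saturation every legal representation keeps its a priori probability, and the weight of the illegal ones moves to the boundary. For the committee machine this places more than half of the examples there. He argued that replica symmetry breaking would hardly affect the resulting correlations, and a one-step calculation for three hidden units by Malzahn and Engel \cite{ME} supported this view. Replica theory and simulations for networks with continuous outputs also give a finite fraction of marginal examples at saturation \cite{FHU}; see \cite{AMZ} for the replica solution at infinite width. The closest rigorous result we know is due to Montanari and Zhou \cite{MZ}. For a single linear unit at load $\alpha$ it limits the weight of an atom in the field distribution to $1/\alpha$, but does not exclude one.

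In this letter we prove that, for Gaussian inputs and typical solutions, the weight of the boundary tends to zero with the number of hidden units, however close the committee machine is to saturation. The reason lies in the discontinuity of the hidden units. Holding a vote exactly at the threshold requires corrections on every small scale. Each correction leaves an excess of slightly positive fields at the hidden units, and a perceptron can produce only a limited excess of this kind. We first treat general monotone constraints (Theorem~\ref{main}) and then specialise to the committee machine (Theorem~\ref{com}).

The network has $N=Kd$ inputs, divided into $K$ disjoint receptive fields. Its couplings $J=(J_1,\dots,J_K)$ range over the product $\Omega$ of $K$ unit spheres in $\R^d$, with uniform probability measure $dJ$. There are $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu=(\xi^\mu_1,\dots,\xi^\mu_K)$ with independent standard Gaussian entries. Pattern $\mu$ has fields $h^\mu_k=J_k\cdot\xi^\mu_k$ and internal representation $\tau^\mu_k=\sgn h^\mu_k$. Let $w:\{\pm1\}^K\to[0,1]$ be nondecreasing in each coordinate, with $w(1,\dots,1)=1$, and put
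\begin{equation}
Z=\int dJ\prod_{\mu=1}^p w(\tau^\mu),\qquad
\langle\,\cdot\,\rangle=\frac1Z\int dJ\,(\,\cdot\,)\prod_{\mu=1}^p w(\tau^\mu).
\end{equation}
If $Z=0$ we let $\langle\,\cdot\,\rangle$ be the uniform average. For a monotone decoder with $F(-\tau)=-F(\tau)$, random outputs can be absorbed into the patterns, and $w=\one\{F=1\}$ gives Gardner's uniform measure on the solutions \cite{Gardner}.

We call the load $\alpha$ \emph{admissible} if there is a finite $C_0$ with
\begin{equation}\label{adm}
\Pr(Z\ge e^{-C_0N})\to1\qquad(d\to\infty).
\end{equation}
The constant $C_0$ may depend on $K$, $w$ and $\alpha$. Since $Z$ decreases with $p$, the admissible loads form an interval. Its upper end $\alpha_c$ is the saturation point. If $w>0$, as is the case at positive temperature, every load is admissible.

We study the distribution of internal representations and its correlations,
\begin{equation}
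P_N(\tau)=\E\langle\one\{\tau^1=\tau\}\rangle,\qquad
c_n=\sum_\tau P(\tau)\,\tau_1\cdots\tau_n ,
\end{equation}
where $P$ is any limit point of $P_N$ as $d\to\infty$ with $K$, $w$ and $\alpha$ fixed. The general result is the following.

\begin{theorem}\label{main}
Let $w$ be nondecreasing and let $\alpha$ be admissible.
\begin{enumerate}
\item[(i)] If $\tau\le\tau'$ coordinatewise and $w(\tau)>0$, then
\[
\frac{P(\tau)}{w(\tau)}\ge\frac{P(\tau')}{w(\tau')}\ge2^{-K}.
\]
\item[(ii)] Let $a_k\ge0$, $\sum_ka_k^2=1$ and $\max_ka_k\le\eta\le1/3$. Then for every real $\kappa$
\begin{equation}\label{anti}
P\Big(\Big|\sum_ka_k\tau_k-\kappa\Big|\le\eta\Big)\le\frac{C\,(1+1/\alpha)}{\sqrt{\log\log(1/\eta)}},
\end{equation}
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The bound (\ref{anti}) involves neither $w$ nor $C_0$. It therefore survives the limit $\alpha\uparrow\alpha_c$, and also the limit of zero temperature at any load.

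The proof starts from a limit on what one perceptron can do. Let $\gamma$ be the standard Gaussian measure on $\R$. By a \emph{step function of size} $A\ge2$ we mean a finite sum $\varphi=\sum_jb_j\one_{(0,\theta_j]}$ with $0<\theta_j\le\infty$, $b_j\ge0$ and $\sum_jb_j\le A$.

\begin{lemma}\label{budget}
There is an absolute constant $C$ such that, for all large $N$, every $k$ and every step function $\varphi$ of size $A$,
\[
\E\sup_{J_k}\Big|\frac1p\sum_\mu\varphi(h_k^\mu)-\gamma(\varphi)\Big|\le
\mathcal B(\varphi):=C\sqrt{\frac{(1+\gamma(\varphi^2))\log A}{\alpha K}}+C\,\frac{A\log A}{\alpha K}.
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is a difference of two nondecreasing functions with values in $[0,A]$. A fixed monotone function composed with the linear forms on $\R^d$ gives a VC-subgraph class of index at most $d+2$. Hence the functions $\xi\mapsto\varphi(J_k\cdot\xi)$ can be covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon A$ in $L^2$ of any probability measure \cite[Section 2.6]{VW}. For a class bounded by $A$ with these covering numbers and with second moments at most $\sigma^2\le A^2$, the expected supremum is at most
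\[
C\sigma\sqrt{\frac dp\log\frac{CA}\sigma}+CA\,\frac dp\log\frac{CA}\sigma
\]
by \cite[Corollary 5.1]{CCK}. Take $\sigma^2=\min\{A^2,1+\gamma(\varphi^2)\}$ and use $d/p\le2/(\alpha K)$.
\end{proof}

We also need to know that one new pattern rarely removes almost all of the volume. Estimates of this type go back to Talagrand \cite{Tal}.

\begin{lemma}\label{addone}
Let $G$ be a probability measure on $\Omega$ with density at most $e^{C_1N}$, and let $h_k=J_k\cdot\xi_k$ for an independent pattern $\xi$. There are $c',C'>0$, depending only on $C_1$ and $K$, such that for all $\epsilon>0$
\[
\Pr\big(G(h_k>0\text{ for all }k)\le\epsilon\big)\le C'(\epsilon^{c'}+e^{-c'N}).
\]
\end{lemma}

\begin{proof}
Consider the first unit, and let $e^{-N/2}\le\epsilon<1$. By the density bound and the volume of a spherical cap there is a $\delta>0$ such that two independent samples from $G$ satisfy $J_1\cdot J_1'\le1-\delta$, except with probability $e^{-N}$. Draw $n=\lceil\epsilon^{-1/2}\rceil$ samples. If they are separated in this way, Sudakov's inequality shows that the largest of their fields $h_1$ has mean at least $c\sqrt{\delta\log n}$. By Gaussian concentration it is positive except with probability $n^{-c^2\delta/2}$. On the other hand, if $G(h_1>0)\le\epsilon$, the chance that some sample has a positive field is at most $n\epsilon$. Thus
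\[
\Pr\big(G(h_1>0)\le\epsilon\big)\le n^{-c^2\delta/2}+n^2e^{-N}+n\epsilon\le C'\epsilon^{c'}.
\]
Outside this event, condition $G$ on $h_1>0$ and repeat the argument for the second unit, and so on. The conditioned measures are independent of the remaining inputs and have density at most $e^{(C_1+K)N}$. This bounds $\Pr(G(\text{all }h_k>0)\le\epsilon^K)$ by $KC'\epsilon^{c'}$, and the lemma follows after a change of constants.
\end{proof}

Next we describe the distributions that replace the RS formula of \cite{Engel}. They are the standard field distributions for $r$ steps of replica symmetry breaking \cite{SD,FHU}, except that every hidden unit has its own order parameter. Fix
\[
0=u_0<u_1<\dots<u_{r+2}=1,\qquad 0=x_0<x_1<\dots<x_{r+1}=1,
\]
and put $x(t)=x_l$ on $[u_l,u_{l+1})$. For each $k$ let $q_k(t)$ increase strictly from $0$ to $1$, continuously and linearly on each of these intervals. Write $v_k(t)=1-q_k(t)$. Under a reference measure, with expectation $\E_0$, let $h_1(t),\dots,h_K(t)$ be independent Brownian motions started at zero, where $h_k$ is run with the clock $q_k$. Let $\F_t$ be their filtration.

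For a nondecreasing weight $\tilde w$ with values in $[\epsilon,1]$, $\epsilon>0$, set $\Phi(1,y)=\log\tilde w(\sgn y)$ and
\begin{equation}\label{rec}
\Phi(t,y)=\frac1{x_l}\log\E_0\big[e^{x_l\Phi(u_{l+1},h(u_{l+1}))}\,\big|\,h(t)=y\big],\qquad u_l\le t<u_{l+1}.
\end{equation}
For $l=0$ this is read as the conditional expectation of $\Phi(u_1,h(u_1))$. The function $\Phi$ lies between $\log\epsilon$ and $0$. It is nondecreasing in $y$, and smooth in $y$ for $t<1$. With $\Phi_l=\Phi(u_l,h(u_l))$ we define a new law for the path by the density
\begin{equation}\label{dens}
\prod_{l=1}^{r+1}e^{x_l(\Phi_{l+1}-\Phi_l)}=\tilde w(\sgn h(1))\,\Psi,\qquad
\Psi=\exp\Big(-\sum_{l=1}^{r+1}(x_l-x_{l-1})\Phi_l\Big).
\end{equation}
The resulting distribution $Q$ of $h(1)$ will be called a \emph{cascade law}. Note that $\Psi\ge1$ and that $\Psi$ is a nonincreasing functional of the path.

We use two published facts about Ruelle probability cascades. A \emph{cascade array} is obtained by sampling leaves independently from an $r$-level cascade with parameters $x_1,\dots,x_r$. Two different samples whose leaves agree in exactly the first $l$ levels, $0\le l\le r$, receive the overlaps $q_k(u_{l+1})$, $k=1,\dots,K$. All self-overlaps equal $1$.

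\begin{enumerate}
\item[(A)] Let $z_1,z_2,\dots$ enumerate the rational points of $[0,1]^K$. For parameters $y_{im}\in[0,3]$ let $g$ be the centred Gaussian process on $\Omega$ with covariance
\[
N^{2/3}\sum_{i,m\ge1}4^{-i-m}y_{im}^2\Big(\frac1K\sum_kz_{ik}\,J_k\cdot J_k'\Big)^m .
\]
Let $H_N$ be bounded random functions on $\Omega$, independent of $g$, and suppose that $\Var\log\int e^{H_N+g}dJ=O(N)$ uniformly in the parameters. Then the parameters can be chosen, deterministically for each $N$, with the following property. For replicas $J^1,J^2,\dots$ drawn from the measure proportional to $e^{H_N+g}dJ$, every limit in distribution of the array $(J^a_k\cdot J^b_k)$ is a limit in distribution of cascade arrays. This is the combination of the Ghirlanda--Guerra identities, ultrametricity and synchronisation due to Panchenko \cite[Theorems 2--4 and Section 5]{Pms}, \cite[Theorems 2.13, 2.17 and 3.2]{Pbook}. The identities are proved for general configuration spaces in \cite[Appendix A]{BS}.
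\item[(B)] Attach Gaussian fields to the leaves of a cascade, independently for each $k$ and with covariances $q_k(u_{l+1})$. Sample a leaf, and add independent noise of variance $v_k(u_{r+1})$ to its $k$-th field. Reweight this random distribution by $\tilde w$, normalise it, and take the expectation. The result is the cascade law $Q$. This follows by differentiating the cascade recursion \cite[Theorem 2.9]{Pbook} with respect to its terminal condition.
\end{enumerate}

These facts allow us to reduce the network to cascade laws without computing its free energy or its order parameters.

\begin{proposition}\label{red}
Let $\alpha$ be admissible, $f:\{\pm1\}^K\to[0,1]$ and $\delta>0$. There are $\epsilon\in(0,\delta)$ and a cascade law $Q$ with weight $\tilde w=\max(w,\epsilon)$ such that
\begin{equation}\label{red1}
Q\big(f(\sgn h)\big)\ge P(f)-\delta
\end{equation}
and, for every $k$ and every step function $\varphi$ of size $A$,
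\begin{equation}\label{red2}
Q\big(\varphi(h_k)\big)-\gamma(\varphi)\le\mathcal B(\varphi)+\delta A .
\end{equation}
\end{proposition}

\begin{proof}
Implied constants in this proof may depend on $K$, $\alpha$ and $C_0$. We work along a subsequence on which $P_N\to P$. Put $\lambda=N^{-1/12}$ and $w_N=w\,e^{\lambda(f-1)}$, and define the probability measures
\[
G'\propto e^{g}\prod_{\mu\le p}w_N(\tau^\mu)\,dJ,\qquad
G\propto e^{g}\Big(\prod_{\mu<p}w_N(\tau^\mu)+e^{-(C_0+1)N}\Big)dJ,
\]
with $G'$ uniform if $Z=0$. Let $Q_N$ be the law of $h^p$ under $\E G'$. The process $g$ has variance $O(N^{2/3})$, and its increments have variance $O(N^{2/3}|J-J'|^2)$. Gaussian comparison and concentration therefore show that $\|g\|=\sup|g|$ has mean $O(N^{5/6})$ and that $\Pr(\|g\|>N)\le e^{-N}$ for large $N$.

\emph{Comparison with $P_N$.} Let $Z(\lambda,g)$ be the normalising constant of $G'$ and $\bar f=p^{-1}\sum_\mu f(\tau^\mu)$. If $Z>0$, convexity in $\lambda$ gives
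\[
\lambda p(\langle\bar f\rangle-1)\le\log\frac{Z(\lambda,0)}{Z(0,0)}\le\log\frac{Z(\lambda,g)}{Z(0,g)}+2\|g\|\le\lambda p\,(G'(\bar f)-1)+2\|g\|.
\]
Since $\lambda p\gg N^{5/6}$ and the patterns are exchangeable,
\begin{equation}\label{QN}
Q_N\big(f(\sgn h)\big)\ge P_N(f)-o(1),\qquad Q_N\big(\varphi(h_k)\big)-\gamma(\varphi)\le\mathcal B(\varphi).
\end{equation}
The second inequality comes from Lemma~\ref{budget}.

\emph{Concentration.} Let $\mathcal L$ be the logarithm of the normalising constant of $G$. Let $\mathcal L^\mu$ and $G^\mu$ be obtained by deleting the factor of pattern $\mu$. Then
\[
0\le\mathcal L^\mu-\mathcal L\le\min\big\{\lambda-\log G^\mu(\text{all }h^\mu_k>0),\ (C_0+1)N+1\big\}.
\]
On the event $\|g\|\le N$ the density of $G^\mu$ is at most $e^{(C_0+4)N}$. Lemma~\ref{addone} thus gives $\E(\mathcal L^\mu-\mathcal L)^2=O(1)$. The variance of $\mathcal L$ with respect to $g$ is $O(N^{2/3})$ by the Gaussian Poincar\'e inequality, so the Efron--Stein inequality yields $\Var\mathcal L=O(N)$. We choose the parameters of $g$ as in (A) and pass to a further subsequence on which the overlap array of $G$ converges.

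\emph{The last pattern.} By (\ref{adm}), the added constant in $G$ is negligible with probability tending to one. Hence $G$ reweighted by $w_N(\tau^p)$ is at expected total variation distance $o(1)$ from $G'$. Since $0\le\tilde w-w_N\le\epsilon+\lambda$, reweighting by $\tilde w$ instead changes the measure by at most $\min\{1,(\epsilon+\lambda)/G(w(\tau^p))\}$. By Lemma~\ref{addone} we can fix $\epsilon<\delta$ so small that, for large $N$, the law $Q_N$ is within $\delta/4$ in total variation of
\begin{equation}\label{cav}
\tilde Q_N(I)=\E\,\frac{G\big(\one\{h^p\in I\}\,\tilde w(\tau^p)\big)}{G\big(\tilde w(\tau^p)\big)}.
\end{equation}

\emph{Passage to a cascade.} Let $I$ be a product of intervals. The denominator in (\ref{cav}) lies in $[\epsilon,1]$, so its reciprocal can be uniformly approximated by a polynomial. The average over $\xi^p$ of each resulting term is a function of finitely many overlaps of $G$. It is a continuous function, because every field has variance one and almost surely avoids the discontinuities of $\one_I$ and $\tilde w$. Thus (\ref{cav}) is a continuous functional of the law of the overlap array. By (B), its value on a cascade array is $Q(I)$.

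All these measures have density at most $1/\epsilon$ with respect to $\gamma^{\otimes K}$, so convergence for each $I$ implies convergence uniformly in $I$. By (A) there is therefore a cascade law with $|Q(I)-\tilde Q_N(I)|\le2^{-K}\delta/4$ for all $I$ and all large $N$ in the subsequence. Together with (\ref{QN}) this gives (\ref{red1}) and (\ref{red2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Under the reference measure $h_k(t)$ is the sum of $q_k(t)\tau_k|h_k(1)|$ and a Brownian bridge, where $\tau_k=\sgn h_k(1)$. The signs, the moduli and the bridges are independent. Hence $\psi(\tau)=\E_0[\Psi\mid\tau]$ is nonincreasing and at least $1$. By (\ref{dens}), $Q(\sgn h=\tau)=2^{-K}\tilde w(\tau)\psi(\tau)$. So every cascade law satisfies the stated inequalities once $\epsilon$ is below the smallest positive value of $w$. Each inequality is linear and can be written as $P(f)\le\text{const}$ with $0\le f\le1$. Apply (\ref{red1}) and let $\delta\to0$.
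\end{proof}

For part (ii) we follow the path in time. From here on $\Pr$ and $\E$ refer to the path law (\ref{dens}), until we return to the network. Girsanov's theorem gives
\begin{equation}\label{sde}
h_k(t)=B_k(t)+D_k(t),\qquad D_k(t)=\int_0^tx(s)M_k(s)\,dq_k(s),
\end{equation}
where $M_k(t)=\partial_k\Phi(t,h(t))$. The process $B$ is adapted and has the reference law, and its increments after $t$ are independent of $\F_t$. Since $M_k\ge0$, the drift $D_k$ is nondecreasing. Differentiating (\ref{rec}) shows that $M_k$ is a martingale on $[0,1)$. Let
\[
\Gamma_k(t)=\Pr\big(B_k(1)+D_k(t)\le0<B_k(1)+D_k(1)\big)
\]
be the probability that unit $k$ is reversed by the drift acting after time $t$. The next lemma is the central step. It shows that such late reversals remain visible in the final distribution of the field.

\begin{lemma}\label{gain}
For every cascade law, every $k$ and every $t\in[0,1)$,
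\[
\Gamma_k(t)\le5\big[Q(0<h_k\le\theta)-\gamma((0,\theta])\big],\qquad\theta=\sqrt{v_k(t)}.
\]
\end{lemma}

\begin{proof}
Let $n_v$ be the centred Gaussian density of variance $v$. We apply It\^o's formula to $(\varphi*n_{v_k(s)})(h_k(s))$. The choice $\varphi=\one_{(0,\infty)}$ on $[t,1)$ and the choice $\varphi=\one_{(0,\theta]}$ on $[0,1)$ give
\begin{align}
\Gamma_k(t)&=\int_t^1x(s)\,\ell_s(0)\,dq_k(s),\label{ito1}\\
Q(0<h_k\le\theta)-\gamma((0,\theta])&=\int_0^1x(s)\,[\ell_s(0)-\ell_s(\theta)]\,dq_k(s),\label{ito2}
\end{align}
where $\ell_s(\theta)=\E[M_k(s)\,n_{v_k(s)}(h_k(s)-\theta)]$. The limit $s\uparrow1$ is justified by bounded convergence, since $h_k(1)$ has a density. We claim that for $0<s<1$
\begin{equation}\label{claim}
\ell_s(\theta)\le e^{-\theta^2/(4v_k(s))}\,\ell_s(0).
\end{equation}
Then the integrand in (\ref{ito2}) is nonnegative everywhere. For $s\ge t$ we have $v_k(s)\le\theta^2$, so it is at least $1-e^{-1/4}>1/5$ times the integrand in (\ref{ito1}). This proves the lemma.

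To prove (\ref{claim}), write $q=q_k(s)$ and $v=v_k(s)$, and choose $s'$ with $\max(s,u_{r+1})\le s'<1$. On $\F_{s'}$ the density (\ref{dens}) equals $e^{\Phi(s',h(s'))}\Psi$. The weight depends on the $k$-th field only through its sign, and is nondecreasing. Therefore
\[
\partial_ke^{\Phi(s',y)}=n_{v_k(s')}(y_k)\,\omega(y),
\]
where $\omega\ge0$ does not depend on $y_k$. For a bounded function $f$ the martingale property now gives
\begin{align*}
\E[M_k(s)f(h_k(s))]&=\E_0\big[f(h_k(s))\,n_{v_k(s')}(h_k(s'))\,\omega(h(s'))\,\Psi\big]\\
&=n_1(0)\,\E_0\big[f(h_k(s))\,\omega(h(s'))\,\Psi\,\big|\,h_k(1)=0\big]\\
&=\int f(y)\,n_q(y)\,n_v(y)\,\chi(y)\,dy,
\end{align*}
with $\chi(y)=\E_0[\omega(h(s'))\Psi\mid h_k(s)=y,\,h_k(1)=0]$. Under this conditioning the path $h_k$ is $y$ times a nonnegative deterministic function, plus a process whose law does not depend on $y$. The other coordinates are unaffected. Since $\Psi$ is nonincreasing, so is $\chi$.

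Let $Y$ have density proportional to $n_qn_v^2$. It is a centred Gaussian variable of variance at most $v/2$. The ratio $n_v(y-\theta)/n_v(y)=e^{\theta y/v-\theta^2/(2v)}$ increases with $y$. Chebyshev's association inequality therefore gives
\[
\E\big[\chi(Y)\,e^{\theta Y/v-\theta^2/(2v)}\big]\le\E\chi(Y)\;\E e^{\theta Y/v-\theta^2/(2v)}\le e^{-\theta^2/(4v)}\,\E\chi(Y),
\]
which is (\ref{claim}).
\end{proof}

Lemmas~\ref{budget} and \ref{gain} together show that, on most scales, the drift still to come is no larger in order than the noise still to come. Because the drift never points downwards, a vote that the noise has carried well above $\kappa$ is unlikely to return. This can happen anew on each scale.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We may assume that $\eta$ is below a small absolute constant, since otherwise (\ref{anti}) is trivial for large $C$. Put
\[
L=\Big\lfloor\tfrac1{10}\log_2(1/\eta)\Big\rfloor,\qquad m=\tfrac1{20}\sqrt{\log L}\ge1 .
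\]
Since $\eta\ge K^{-1/2}$ we have $2^L\le\eta^{-1/10}\le\sqrt K$. Apply Proposition~\ref{red} to the indicator of the event in (\ref{anti}), with $\delta\le1/K$. Write $S=\sum_ka_k\sgn h_k(1)$. As $\delta$ is arbitrarily small, it suffices to show that $\Pr(|S-\kappa|\le\eta)\le C(1+1/\alpha)/m$.

\emph{The scales.} Let $S_0=\sum_ka_k\sgn B_k(1)$. The function
\[
\E\Var(S_0\mid\F_t)=\frac2\pi\sum_ka_k^2\arccos q_k(t)
\]
decreases continuously from $1$ to $0$. For $0\le j\le L$ let $t_j$ be the time at which it equals $4^{-j}$. Write $\F_j$ for $\F_{t_j}$, and put $\theta_{kj}=\sqrt{v_k(t_j)}$. From $\arccos q\ge\sqrt{2(1-q)}$ we obtain
\begin{equation}\label{theta}
\sum_ka_k^2\theta_{kj}\le2\cdot4^{-j}.
\end{equation}
Let $S_j=\sum_ka_k\sgn(B_k(1)+D_k(t_j))$ be the vote obtained by switching off the drift at time $t_j$. Then $S_0\le S_j\le S$. The difference $\Delta_j=S-S_j$ has mean $2\sum_ka_k\Gamma_k(t_j)$.

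\emph{The remaining drift.} Consider the step functions $\varphi_k=\sum_{j<L}2^j\one_{(0,\theta_{kj}]}$, which have size $2^L$. The $\theta_{kj}$ decrease with $j$, so
\[
\gamma(\varphi_k^2)\le\sum_{j<L}4^{j+1}\gamma((0,\theta_{kj}])\le2\sum_{j<L}4^j\theta_{kj}.
\]
By (\ref{theta}), $\sum_ka_k^2\gamma(\varphi_k^2)\le4L$. The Cauchy--Schwarz inequality gives $\sum_ka_k\le\sqrt K$ and $\sum_ka_k\sqrt{1+\gamma(\varphi_k^2)}\le\sqrt{5KL}$. Lemma~\ref{gain} and (\ref{red2}) now yield
\begin{equation}\label{drift}
\begin{split}
\sum_{j<L}2^j\,\E\Delta_j&\le10\sum_ka_k\big[Q(\varphi_k(h_k))-\gamma(\varphi_k)\big]\\
&\le\frac{CL}{\sqrt\alpha}+\frac{C\,2^LL}{\alpha\sqrt K}+10\,\delta\,2^L\sqrt K\le\Lambda L,
\end{split}
\end{equation}
where $\Lambda=C(1+1/\alpha)\ge1$.

\emph{The remaining noise.} Put $X_j=\E[S_0\mid\F_j]$ and $Y_j=\E[S_j\mid\F_j]$, and define $\rho_j$ by
\begin{equation}\label{dec}
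S=Y_j+(S_0-X_j)+\Delta_j+\rho_j .
\end{equation}
Thus $\rho_j$ is $S_j-S_0$ minus its conditional mean. Given $\F_j$, the difference $S_j-S_0$ is a sum of independent terms with values in $[0,2\eta]$. Hence
\[
\E\rho_j^2\le2\eta\,\E(S_j-S_0)\le2\eta\,\E\Delta_0\le2\eta\Lambda L .
\]
It follows that $\Pr(\max_{j<L}|\rho_j|>2^{-L})\le2\Lambda L^24^L\eta\le\Lambda/m$. It remains to bound the probability of
\[
\mathcal A=\Big\{|S-\kappa|\le\eta,\ \max_{j<L}|\rho_j|\le2^{-L}\Big\}.
\]

We shall use the conditional variances $W_j=\Var(S_0\mid\F_j)$ and $U_j=\Var(X_{j+1}\mid\F_j)$. Their means are $4^{-j}$ and $\frac34\,4^{-j}$. Each is a sum over $k$ of functions of $B_k(t_j)$ with values in $[0,a_k^2]$. These terms are independent, so
\begin{equation}\label{var}
\Var W_j\le\eta^2,\qquad\Var U_j\le\eta^2 .
\end{equation}
Call an index $j<L$ \emph{close} if $Y_j\ge\kappa-4m2^{-j}$. Call it an \emph{escape} if it is close and $X_{j+1}-X_j\ge7m2^{-j}$. We distinguish three cases.

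\emph{Few indices are close.} If $\mathcal A$ occurs and $j$ is not close, (\ref{dec}) and $\eta\le2^{-L}$ give $|S_0-X_j|+\Delta_j\ge2m2^{-j}$. On $\mathcal A$ the number of such indices is therefore at most
\[
\frac1{2m}\sum_{j<L}2^j\big(|S_0-X_j|+\Delta_j\big).
\]
By (\ref{drift}) and $\E|S_0-X_j|\le2^{-j}$, this quantity has mean at most $\Lambda L/m$. So the probability that $\mathcal A$ occurs with fewer than $L/2$ close indices is at most $2\Lambda/m$.

\emph{Many indices are close but none is an escape.} By (\ref{var}), $U_j\ge\frac14\,4^{-j}$ for all $j<L$, except with probability $C\,16^L\eta^2\le\eta$. Given $\F_j$, the increment $X_{j+1}-X_j$ is a sum of independent centred terms bounded by $2\eta$. If $U_j\ge\frac14\,4^{-j}$, the Berry--Esseen theorem gives
\[
\Pr\big(X_{j+1}-X_j\ge7m2^{-j}\,\big|\,\F_j\big)\ge\gamma([14m,\infty))-C\eta2^L\ge L^{-1/2},
\]
because $(14m)^2/2<\frac14\log L$. Both closeness and the condition on $U_j$ are $\F_j$-measurable. By successive conditioning, the probability of at least $L/2$ close indices and no escape is at most $\eta+(1-L^{-1/2})^{L/2}\le1/m$.

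\emph{There is an escape.} Let $T$ be the first one, so that $\{T=j\}\in\F_{j+1}$. On $\mathcal A\cap\{T=j\}$, equation (\ref{dec}) and $\Delta_j\ge0$ give
\[
\kappa+\eta\ge\kappa+3m2^{-j}+(S_0-X_{j+1})-2^{-L},
\]
and hence $S_0-X_{j+1}\le-m2^{-j}$. The conditional Chebyshev inequality and (\ref{var}) yield
\[
\Pr(\mathcal A,\ T<L)\le\frac1{m^2}\sum_{j<L}4^j\,\E\big[\one\{T=j\}W_{j+1}\big]\le\frac{\frac14+L4^L\eta}{m^2}\le\frac1m .
\]

Adding these bounds gives $\Pr(|S-\kappa|\le\eta)\le5\Lambda/m$, as required.
\end{proof}

We now return to the network and consider the committee machine. Here $K$ is odd, the vote is $V=\sum_k\tau_k$, and $w=\one\{V>0\}$. The decision boundary is the set $V=1$. The distribution $P^{\RS}$ of \cite{Engel} gives weight $2^{-K}$ to every legal representation and spreads the remaining weight $1/2$ evenly over the boundary. Its correlations satisfy
\begin{equation}\label{RS}
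c_1^{\RS}\sim\frac1{\sqrt{2\pi K}},\qquad c_2^{\RS}=-\frac1{2K},\qquad|c_K^{\RS}|\to\frac12 .
\end{equation}
To use Theorem~\ref{main} at saturation we need to know that $\alpha_c$ stays away from zero. This is the purpose of the following auxiliary lemma. Its construction trains the units one after another, as in boosting by majority \cite{Freund}.

\begin{lemma}\label{low}
There is an absolute constant $\alpha_0>0$ such that the committee machine has $\alpha_c>\alpha_0$ for every odd $K$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a sufficiently small absolute constant. All estimates in this proof hold with probability tending to one as $d\to\infty$. It suffices to find vectors with $|J_k|\le4$ such that, for every $\mu$, a majority of the units have $J_k\cdot\xi_k^\mu\ge1/K$. Indeed, add to each $J_k$ an independent centred Gaussian vector of covariance $I/d$. By \v Sid\'ak's inequality \cite{Sidak} and $|\xi^\mu_k|\le2\sqrt d$, all fields change by less than $1/K$ with conditional probability at least $e^{-O(N)}$. The perturbed vectors have a joint density at most $e^{O(N)}$ times that of centred Gaussian vectors of covariance $2I/d$, whose directions are uniform. Hence $Z\ge e^{-O(N)}$.

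If $K\le10^6$, then $p\le d/4$. The shortest solution of $J_k\cdot\xi_k^\mu=1$ for all $\mu$ then has norm at most $2$, and we are done.

For $K>10^6$ we choose $J_1,\dots,J_K$ in turn, with $J_k$ depending only on the first $k$ receptive fields. Put $\zeta_k^\mu=1$ if $J_k\cdot\xi_k^\mu\ge1/K$ and $\zeta_k^\mu=-1$ otherwise, and let
\[
y_0^\mu=\sqrt K,\qquad y_k^\mu=y_{k-1}^\mu+\zeta_k^\mu-K^{-1/2}.
\]
We maintain the conditions
\begin{equation}\label{inv}
y_k^\mu\ge1\ \text{ for all }\mu,\qquad\frac1p\sum_\mu(y_k^\mu)^{-2}\le\frac1K+o(1).
\end{equation}
This is enough, since $y_K^\mu=\sum_k\zeta_k^\mu$.

At step $k$ write $y^\mu=y_{k-1}^\mu$, and call $\mu$ urgent if $y^\mu<400$. By (\ref{inv}) at most $2\cdot400^2p/K$ patterns are urgent, which is less than both $p$ and $d/8$. Put $b_\mu=0$ for urgent patterns and $b_\mu=1/y^\mu+K^{-1/2}\le1/200$ for the others. Then $0<|b|^2\le5\alpha d$.

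Split $\xi_k^\mu$ into parts $\xi'^\mu$ and $\xi''^\mu$ of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $u=\sum_\mu b_\mu\xi'^\mu$ and $J'=u/|u|$. Gaussian conditioning on $u$ gives
\[
J'\cdot\xi'^\mu=\beta b_\mu+z_\mu,\qquad\beta=\frac{|u|-z\cdot b}{|b|^2}\ge\frac1{4\sqrt\alpha},
\]
where the $z_\mu$ are independent standard Gaussian variables. Let $J''$ be the shortest solution of $J''\cdot\xi''^\mu=1-z_\mu$ for the urgent $\mu$. The smallest singular value of this system is at least $(1-o(1))\sqrt{d/8}$, so $|J''|\le3$. We take $J_k=(J',J'')$.

Every urgent pattern now has field $1$, so its $y$ increases. The other patterns have fields at least $b_\mu/(4\sqrt\alpha)+z_\mu+J''\cdot\xi''^\mu$. Given $J''$ and the earlier steps, these are independent Gaussian variables of variance at most $10$. Since $1/K\le b_\mu\le1/200$ and $\alpha$ is small, the $\zeta_k^\mu$ dominate independent signs $\tilde\zeta^\mu$ with means at least $100\,b_\mu$. For $y\ge400$ and $|e|\le2$ Taylor's formula gives
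\[
(y+e)^{-2}\le y^{-2}-2e\,y^{-3}+192\,y^{-4}.
\]
The increment $e=\tilde\zeta^\mu-K^{-1/2}$ has mean at least $100/y^\mu$, so the mean of $y^{-2}$ does not increase. The law of large numbers gives (\ref{inv}) at step $k$.
\end{proof}

The final result for the committee machine is as follows.

\begin{theorem}\label{com}
Let $K\ge3$ be odd, let $0<\alpha<\alpha_c$, and let $P$ be a limit point of $P_N$ for the committee machine with Gaussian inputs.
\begin{enumerate}
\item[(i)] The vote $V$ under $P$ is stochastically at least as large as under $P^{\RS}$, and at most as large as under the uniform distribution on legal representations. In particular $-1/(2K)\le c_2\le0$.
\item[(ii)] There are absolute constants $c,C,K_0>0$ such that, for $K\ge K_0$ and $\alpha_0\le\alpha<\alpha_c$,
\begin{gather}
|c_K|\le P(V=1)\le\frac{C}{\sqrt{\log\log K}},\label{bd}\\
c_1\ge c_1^{\RS}+\frac c{\sqrt K},\qquad c_2\ge c_2^{\RS}+\frac cK .\label{c12}
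\end{gather}
\end{enumerate}
\end{theorem}

\begin{proof}
The distribution $P$ is supported on $V>0$ and is invariant under permutations of the units. By Theorem~\ref{main}(i), $P(\tau)=2^{-K}\psi(V)$ there, with $\psi\ge1$ nonincreasing. The monotonicity of $\psi$ gives the upper comparison in (i). The bound $\psi\ge1$ shows that $P$ is the sum of the a priori weights $2^{-K}$ and a nonnegative measure $\nu$ of mass $1/2$. In $P^{\RS}$ this mass lies at the smallest legal vote, which gives the lower comparison. We have
\[
P(V)=Kc_1,\qquad P(V^2)=K+K(K-1)c_2,
\]
where $P(\cdot)$ denotes the mean. The mean of $V^2$ is $(K+1)/2$ under $P^{\RS}$ and $K$ under the uniform distribution on legal representations. This proves (i).

For (ii) take $a_k=K^{-1/2}$ and $\kappa=0$ in Theorem~\ref{main}(ii). The choice $\eta=K^{-1/2}$ bounds $P(V=1)$. Moreover
\[
c_K=\sum_{v=1,3,\dots,K}(-1)^{(K-v)/2}P(V=v)
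\]
is an alternating sum whose terms decrease in size, because both $\psi$ and the binomial coefficients do. This proves (\ref{bd}).

Next fix $\eta$ so small that the right side of (\ref{anti}) is at most $1/4$ for $\alpha\ge\alpha_0$. For $K\ge4/\eta^2$ we obtain $\nu(V>\eta\sqrt K)\ge1/4$. The means of $V$ and $V^2$ exceed their RS values by
\[
\int(V-1)\,d\nu\ge\frac{\eta\sqrt K}8\qquad\text{and}\qquad\int(V^2-1)\,d\nu\ge\frac{\eta^2K}8 ,
\]
respectively. This gives (\ref{c12}).
\end{proof}

These bounds are uniform in $\alpha$. One may therefore let $\alpha\uparrow\alpha_c$ at fixed $K$ and only then let $K\to\infty$, which is the order of limits used in \cite{Engel}. The weight of the boundary then tends to $0$, whereas the RS value tends to $1/2$. The total variation distance between $P$ and $P^{\RS}$ equals $\nu(V>1)$ and tends to $1/2$. In other words, asymptotically all of the weight that learning has to move ends up somewhere other than where the RS rule puts it. By (\ref{RS}), (\ref{bd}) and (\ref{c12}), each of $c_1$, $c_2$ and $c_K$ differs from its RS value at leading order. The rule nevertheless keeps an exact meaning: by Theorem~\ref{com}(i) it is a lower bound on the vote for every odd $K\ge3$ and every load below saturation.

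We end with the limits of these results. They concern typical solutions and Gaussian inputs, as in \cite{ME}, while \cite{Engel} uses binary inputs. They say nothing about the solutions found by a particular algorithm, or about perceptrons on which non-monotone correlation constraints are imposed, as in \cite{MEK}. They bound the number of patterns at the boundary and not the number of vanishing fields, since one pattern may have many vanishing fields. The decay in (\ref{bd}) is very slow, and we do not claim that it is optimal. There is thus no conflict with the small corrections found in \cite{ME} for $K=3$, where the probability of the unanimous representation rises from $0.125$ to about $0.142$, in the direction required by Theorem~\ref{main}(i). The true rate of decay, and the limiting values of $\sqrt K\,c_1$ and $Kc_2$ at saturation, are not determined here.

\end{document}
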